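# Geodesic Convexity and Instance Optimality of Natural Policy Gradient for Continuous-time Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Linear-Quadratic-Regulator (LQR) problem over the set of stabilizing gains, equipped with the Riemannian metric that defines the natural policy gradient. First, we show that the LQR cost is strictly geodesically convex on this entire set when the excitation enters through the input. We also show that no other excitation has this property for all plants. We then prove that the natural gradient flow is nearly a shortest path. For every controllable plant of order $n$, every stabilizing initial gain and every target cost, its length is within a factor $O(\sqrt{\log n})$ of the shortest stabilizing path to that cost. This order is sharp. For the ordinary gradient flow, and for every other member of the family of flows proposed by Bu, Mesbahi and Mesbahi, the ratio is unbounded already when $n=2$. Lastly, we treat the discretized algorithm. Up to the same factor and explicit additive terms, normalized natural gradient descent needs no more iterations than any method obeying the same trust region, including methods that know the optimal gain in advance.

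## 1 Introduction

The LQR problem has become the standard test case for algorithms that update a feedback policy directly. Its cost is a nonconvex function of the gain, defined on a nonconvex set. Nevertheless, gradient descent and natural gradient descent find its global minimum, both in discrete time [2, 3] and in continuous time [1, 4]. The proofs rest on gradient dominance or on a convex reparameterization. They give upper bounds on the number of iterations, with constants that depend on the plant and on the initial sublevel set; see [5] for a discussion of this dependence.

Such bounds do not say which direction of update is the right one. The question is posed most concretely by Bu, Mesbahi and Mesbahi [1]. They equip the stabilizing gains with the metrics $\operatorname{Tr}(EY_K^\gamma E^\top)$, where $Y_K$ is the closed-loop Gramian. The exponent $\gamma=0$ gives the ordinary gradient and $\gamma=1$ gives the natural gradient of [6]. They prove that all of the resulting flows converge, and suggest that an exponent other than $1$ may be preferable.

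Convergence rates cannot settle this comparison, since any flow can be accelerated by rescaling time. One has to charge for the size of the updates. Trust-region methods [7] do so by limiting the mean-square change of the control action at each step. The question then becomes how far a given algorithm is, on a given plant, from the best possible sequence of such updates.

The geometry behind this question is only partly understood. Talebi and Mesbahi [8] compute the Riemannian connection of the natural metric in discrete time. They observe, in a constrained example, that the Riemannian Hessian of the cost is positive definite on a larger region than the Euclidean Hessian. For finite Markov decision processes, the natural gradient flow is known to be a central path [9], as are Hessian gradient flows of linear programs [10]. The comparison of central paths with geodesics goes back to Nesterov and Todd [11]; for primal paths in bounded sets, the factor obtained in [12] grows as the fourth root of the barrier parameter. Euclidean path lengths of gradient flows are bounded in [13]. To our knowledge, neither global geodesic convexity in the natural metric nor a plant-independent comparison with the best update sequence has been established for LQR.

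In this paper, we prove both. The cost is strictly geodesically convex when the Gramian is generated by noise at the input (Theorem 4.1), and this condition is necessary (Theorem 4.3). The natural gradient flow reaches every sublevel set along a path at most $2\sqrt{16+3\ln n}$ times as long as the shortest one (Theorem 5.1). Its discretization satisfies a corresponding nonasymptotic bound against every trust-region method (Theorem 5.4). The order $\sqrt{\log n}$ cannot be improved (Theorem 6.1), and both convexity and near-optimality fail for every $\gamma\ne1$ (Theorem 6.2).

The proofs represent a gain by the spectrum of its return difference. The spectral form of the Fisher metric is due to Amari [14], and the log-spectral distance that we use appears in [15]. The identity in Lemma 3.2 is a damped form of the one behind Wilson's factorization method [16]. The main estimate is a reverse Hölder inequality for log-spectra (Lemma 3.4), whose proof adapts the contour argument of M. Riesz [17].

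The paper is organized as follows. Notation is collected in §2, and the spectral representation is developed in §3. Geodesic convexity is the subject of §4. In §5 we analyze the natural gradient flow and its discretization. Extremal examples are given in §6, and §7 concludes.

## 2 Notation and Preliminaries

We write $M^*$ for the conjugate transpose, $\|M\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. Transfer functions are evaluated at $s=i\omega$ unless stated otherwise, $\|\cdot\|_\infty$ is the $H_\infty$ norm, and $d\mu=d\omega/2\pi$ on $\mathbb R$. We put
$$x_+=\max(x,0),\qquad \sigma(x)=\frac1{1+e^{-x}},\qquad \Psi(z)=e^{-z}-1+z,\qquad \Gamma_n=\sqrt{16+3\ln n}.$$
For an invertible matrix $M$, let $z_1(M)\ge z_2(M)\ge\cdots$ be the logarithms of the eigenvalues of $M^*M$.

**Proposition 2.1.** *We have the following standard facts.*

*(a) If $\psi$ is convex and $M_1,\dots,M_k$ are invertible, then*
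$$\sum_i\psi\big(z_i(M_1\cdots M_k)/k\big)\le\frac1k\sum_{j}\sum_i\psi\big(z_i(M_j)\big).$$

*(b) For $P_0,P_1\succ0$, let $\delta(P_0,P_1)$ be the Euclidean norm of the vector of log-eigenvalues of $P_1^{-1}P_0$. Then $\delta$ is a distance. For every piecewise smooth positive definite curve $P_t$ from $P_0$ to $P_1$,*
$$\delta(P_0,P_1)\le\int_0^1\big(\operatorname{Tr}[(P_t^{-1}\dot P_t)^2]\big)^{1/2}dt.$$

*(c) If $\varphi$ is holomorphic near the closed right half-plane and is $O(|s|^{-2})$ there, then $\int\varphi\,d\mu=0$.*

Part (a) follows from Horn's theorem that $z(M_1\cdots M_k)$ is majorized by $\sum_jz(M_j)$; see [19, Chapters II–III]. Part (b) is [20, Theorem 6.1.6], and (c) is Cauchy's theorem.

## 3 Problem Setup and its Spectral Properties

### 3.1 The cost function and the natural metric

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u=-Kx\in\mathbb R^m$ and running cost $x^\top Qx+u^\top Ru$. We assume that $(A,B)$ is controllable, that $Q\succeq0$, and that $(Q,A)$ has no unobservable eigenvalue on the imaginary axis. After replacing $u$ by $R^{1/2}u$, we may take $R=I$.

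Let $A_K=A-BK$, let $p_K$ be its characteristic polynomial, and let $\mathcal H$ be the set of gains for which $A_K$ is Hurwitz. For $K\in\mathcal H$, define $X_K$ and $Y_K\succ0$ by
$$A_K^\top X_K+X_KA_K+K^\top K+Q=0,\qquad A_KY_K+Y_KA_K^\top+BB^\top=0.$$
The cost and the *natural metric* are
$$f(K)=\operatorname{Tr}(B^\top X_KB)=\operatorname{Tr}\big((Q+K^\top K)Y_K\big),\qquad \|E\|_K^2=\operatorname{Tr}(EY_KE^\top).$$
Thus $f$ is the average cost when unit white noise is added to the input. In the same closed loop, $\|E\|_K^2$ is the mean-square change in the action caused by the update $K\to K+E$. Lengths of curves and the distance $d$ on $\mathcal H$ always refer to this metric.

The optimal gain is $K_*=B^\top X_{K_*}\in\mathcal H$ [18]. We write
$$\mathbf N_K=K-B^\top X_K,\qquad S_\varepsilon=\{K\in\mathcal H: f(K)-f(K_*)\le\varepsilon\}.$$
The Euclidean gradient of $f$ is $2\mathbf N_KY_K$ [1], so its Riemannian gradient is $\operatorname{grad}f=2\mathbf N_K$. The *natural gradient flow* is
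$$\dot K_t=-\mathbf N_{K_t}.\tag{1}$$

**Remark.** In [1], a freely chosen matrix $\Sigma\succ0$ takes the place of $BB^\top$. Neither $K_*$ nor the flow (1) depends on that choice. In the original input coordinates, our choice is $\Sigma=BR^{-1}B^\top$ and the metric is $\operatorname{Tr}(E^\top REY_K)$. The flow (1) is then the quasi-Newton flow of [1], which agrees with its $\gamma=1$ flow, up to time scale, when $R$ is a multiple of the identity.

It will be useful to let any $L\in\mathcal H$ play the role of the optimum. Define
$$\mathbf N_{K,L}=K-L-B^\top P,\qquad\text{where}\quad A_K^\top P+PA_K+(K-L)^\top(K-L)=0.\tag{2}$$
For $L=K_*$, subtracting the Lyapunov equations gives $P=X_K-X_{K_*}$. Hence
$$\mathbf N_{K,K_*}=\mathbf N_K,\qquad f(K)-f(K_*)=\|K-K_*\|_K^2.\tag{3}$$

### 3.2 Spectral representation of feedback gains

For $L\in\mathcal H$ and any gain $K$, put
$$G_L=(sI-A_L)^{-1}B,\qquad F_{K,L}=I+(K-L)G_L,\qquad \Theta_{K,L}=F_{K,L}^*F_{K,L}.$$
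Then $\det F_{K,L}=p_K/p_L$ and $(sI-A_K)G_L=BF_{K,L}$. For $K,L\in\mathcal H$ and any $K'$, it follows that
$$G_L=G_KF_{K,L},\qquad F_{K',L}=F_{K',K}F_{K,L},\qquad F_{K,L}^{-1}=F_{L,K}.\tag{4}$$
We abbreviate $F_K=F_{K,K_*}$ and $\Theta_K=\Theta_{K,K_*}$. By (4), the numbers $z_i(F_{K,L})$ are the log-eigenvalues of $\Theta_L^{-1}\Theta_K$. They are continuous in $\omega$ and are $O(1/|\omega|)$. For a scalar function $\psi$, define
$$\langle\psi(z)\rangle_{K,L}=\int\sum_{i=1}^m\psi\big(z_i(F_{K,L})\big)\,d\mu,\qquad D(K,L)^2=\tfrac12\langle z^2\rangle_{K,L}.$$

**Lemma 3.1.** *Let $K,L\in\mathcal H$.*

*(a) Let $T=EG_K$, and let $\dot\Theta$ be the derivative of $\Theta=\Theta_{K,L}$ with respect to $K$ in the direction $E$. Then*
$$\|E\|_K^2=\tfrac12\int\|T+T^*\|_F^2\,d\mu=\tfrac12\int\operatorname{Tr}\big[(\Theta^{-1}\dot\Theta)^2\big]d\mu.$$

*(b) $\|K-L\|_K^2=\langle\Psi(z)\rangle_{K,L}$.*

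*(c) $D$ is symmetric, satisfies the triangle inequality, and $D\le d$.*

*Proof.* Parseval's identity gives $\int\|T\|_F^2d\mu=\|E\|_K^2$, and Proposition 2.1(c) gives $\int\operatorname{Tr}T^2d\mu=0$. This proves the first equality in (a). The second follows from $\dot\Theta=F_{K,L}^*(T+T^*)F_{K,L}$, a consequence of (4).

For (b), take $E=L-K$, so that $F_{L,K}=I+T$. The eigenvalues of $\Theta_{L,K}$ are $e^{-z_i}$, where $z_i=z_i(F_{K,L})$. Therefore
$$\sum_i\Psi(z_i)=\operatorname{Tr}(\Theta_{L,K}-I)-\ln\det\Theta_{L,K}=\|T\|_F^2+2\operatorname{Re}\big(\operatorname{Tr}T-\log\det(I+T)\big).$$
The function $\det(I+T)=p_L/p_K$ has no zeros or poles in the closed right half-plane. With the branch of its logarithm that vanishes at infinity, the last bracket is holomorphic there and is $O(|s|^{-2})$. It thus integrates to zero.

Finally, $D(K,L)^2=\frac12\int\delta(\Theta_K,\Theta_L)^2d\mu$. So (c) follows from (a), Proposition 2.1(b) and Minkowski's inequality. ∎

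We next observe that a natural gradient step acts on spectra in a simple way.

**Lemma 3.2.** *Let $K,L\in\mathcal H$, $\mathbf N=\mathbf N_{K,L}$, $\nu=\mathbf NG_K$ and $F=F_{K,L}$. For every real $\alpha$,*
$$\Theta_{K-\alpha\mathbf N,L}=(1-\alpha)\Theta_{K,L}+\alpha I+\alpha^2F^*\nu^*\nu F.\tag{5}$$
*The gain $K-\alpha\mathbf N$ is stabilizing for $0\le\alpha\le1$, and*
$$\|\mathbf N\|_K^2=\tfrac12\langle(1-e^{-z})^2\rangle_{K,L}.\tag{6}$$

*Proof.* Put $\Delta=K-L$. The equation in (2) reads $(i\omega I-A_K)^*P+P(i\omega I-A_K)=\Delta^\top\Delta$. Multiplying by $G_K^*$ on the left and $G_K$ on the right gives
$$B^\top PG_K+G_K^*PB=(\Delta G_K)^*(\Delta G_K).$$
Hence
$$\nu+\nu^*=I-(I-\Delta G_K)^*(I-\Delta G_K)=I-\Theta_{L,K}.$$
Together with Lemma 3.1(a), this proves (6). It also proves (5), since $F_{K-\alpha\mathbf N,L}=(I-\alpha\nu)F$ and $F^*\Theta_{L,K}F=I$.

For $\alpha\in[0,1]$, the right side of (5) is positive definite at every frequency. So no root of $p_{K-\alpha\mathbf N}$ reaches the imaginary axis as $\alpha$ increases from $0$ to $1$. ∎

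**Corollary 3.3.** *For $K_0,L\in\mathcal H$, the solution of $\dot K_t=-\mathbf N_{K_t,L}$ exists in $\mathcal H$ for all $t\ge0$, converges to $L$, and satisfies*
$$\Theta_{K_t,L}=e^{-t}\Theta_{K_0,L}+(1-e^{-t})I.\tag{7}$$

*Proof.* Differentiating (5) at $\alpha=0$ gives $\dot\Theta=I-\Theta$, so (7) holds while the solution exists. Apply Lemma 3.1(b) with the two gains interchanged, and use the convexity of $\rho-1-\ln\rho$:
$$\|K_t-L\|_L^2=\int\big[\operatorname{Tr}(\Theta_{K_t,L}-I)-\ln\det\Theta_{K_t,L}\big]d\mu\le e^{-t}\|K_0-L\|_L^2.$$
By (7), $|p_{K_t}/p_L|^2=\det\Theta_{K_t,L}$ is bounded away from zero, uniformly in $t$ and $\omega$. The trajectory therefore stays in a compact subset of $\mathcal H$, and the claims follow. ∎

### 3.3 Moment bounds for the log-spectrum

The order of the plant enters our upper bounds only through the next lemma. The $z_i$ can be arbitrarily large, but their fourth moment is controlled by their second.

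**Lemma 3.4.** *For all $K,L\in\mathcal H$, with $\langle\cdot\rangle=\langle\cdot\rangle_{K,L}$,*
$$\langle z^4\rangle\le(56n)^2\langle z^2\rangle,\qquad \langle|z|^3\rangle\le56n\langle z^2\rangle,\tag{8}$$
$$\langle\Psi(z)\rangle\le300\,n\,\|\mathbf N_{K,L}\|_K^2.\tag{9}$$

*Proof.* For $\tau\in\mathbb R$, put $\lambda=\sigma(-\tau)$ and
$$j_\tau(z)=\ln(1-\lambda+\lambda e^z)-\lambda z.$$
Then $j_\tau(0)=j_\tau'(0)=0$ and $j_\tau''(z)=\sigma'(z-\tau)$. Consequently,
$$0\le j_\tau(z)\le z^2/8,\qquad\int_{\mathbb R}j_\tau(z)\,d\tau=z^2/2.\tag{10}$$

By Corollary 3.3, some $K'\in\mathcal H$ has $\Theta_{K',L}=\lambda\Theta_{K,L}+(1-\lambda)I$. For a monic Hurwitz polynomial $p$ with roots $r_k$, define $\log p(s)=\sum_k\log(s-r_k)$ using principal branches. In degree $n$, its imaginary part is at most $n\pi/2$ in absolute value on the closed right half-plane. The function
$$\varphi=2\big[\log p_{K'}-\lambda\log p_K-(1-\lambda)\log p_L\big]$$
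is therefore holomorphic there, is $O(1/|s|)$, and satisfies $|\operatorname{Im}\varphi|\le2\pi n$. On the imaginary axis,
$$\operatorname{Re}\varphi=\ln\det\Theta_{K',L}-\lambda\ln\det\Theta_{K,L}=\sum_ij_\tau(z_i)\ge0.$$
By Proposition 2.1(c), $\int\varphi^3d\mu=0$. Taking real parts,
$$\int(\operatorname{Re}\varphi)^3d\mu=3\int\operatorname{Re}\varphi\,(\operatorname{Im}\varphi)^2d\mu\le12\pi^2n^2\int\operatorname{Re}\varphi\,d\mu.$$
Since $\sum_ij_\tau(z_i)^3\le(\operatorname{Re}\varphi)^3$, we obtain
$$\langle j_\tau^3\rangle\le12\pi^2n^2\langle j_\tau\rangle.\tag{11}$$

To prove (8), let $z\ge16$ and $\tau\in[z/4,z/2]$. Then $e^{-\tau}/2\le\lambda\le e^{-\tau}$, so
$$j_\tau(z)\ge z-\tau-\ln2-ze^{-\tau}\ge z/2-1\ge7z/16.$$
Thus $\int j_\tau(z)^3d\tau\ge z^4/48$. The same bound holds for $z\le-16$, because $j_\tau(-z)=j_{-\tau}(z)$. For every real $z$, we therefore have
$$z^4\le256z^2+48\int j_\tau(z)^3d\tau.$$
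By (10) and (11), $\langle z^4\rangle\le(256+288\pi^2n^2)\langle z^2\rangle\le(56n)^2\langle z^2\rangle$. The bound on $\langle|z|^3\rangle$ follows by Cauchy–Schwarz.

To prove (9), take $j=j_0=\ln\cosh(z/2)$. Combining $j\le16n\min(j,1)+j^3/(16n)^2$ with (11) gives $\langle j\rangle\le32n\langle\min(j,1)\rangle$. We also have
$$\min(j,1)\le\min(z^2/8,1)\le\tfrac87(1-e^{-z})^2,\qquad \Psi(z)\le4j+\tfrac12(1-e^{-z})^2.$$
For $z\ge0$, these follow from the concavity of $1-e^{-z}$ and from $\Psi'\le4j'$, respectively. For $z\le0$, they follow from $e^{-z}-1\ge|z|$ and from $\rho-1-\ln\rho\le(\rho-1)^2/2$ for $\rho\ge1$. By (6),
$$\langle\Psi\rangle\le\big(1+\tfrac{2048}7n\big)\|\mathbf N_{K,L}\|_K^2\le300n\|\mathbf N_{K,L}\|_K^2.\qquad∎$$

## 4 Geodesic Convexity on $\mathcal H$

In this section, we compute the Riemannian Hessian of the cost. The explicit solution (7) allows us to do this without Christoffel symbols.

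**Theorem 4.1.** *For every $K\in\mathcal H$ and every direction $E$, with $T=EG_K$,*
$$\operatorname{Hess}f(K)[E,E]=\int\big\|F_K^{-1}(T+T^*)\big\|_F^2\,d\mu.$$
*In particular, $f$ is strictly geodesically convex on $\mathcal H$, and*
$$2\|F_K\|_\infty^{-2}\,\|E\|_K^2\le\operatorname{Hess}f(K)[E,E]\le2\|F_K^{-1}\|_\infty^2\,\|E\|_K^2.$$

*Proof.* Let $K_t$ solve (1) from $K$, and let $E_t$ be the image of $E$ under the differential of the flow. Since (1) is the flow of $-\frac12\operatorname{grad}f$,
$$\frac d{dt}\|E_t\|_{K_t}^2=-\operatorname{Hess}f(K_t)[E_t,E_t].\tag{12}$$
The derivative of $\Theta_K$ in the direction $E$ is $H=F_K^*(T+T^*)F_K$. By (7), the derivative of $\Theta_{K_t}$ in the direction $E_t$ is $e^{-t}H$. Lemma 3.1(a) now gives
$$\|E_t\|_{K_t}^2=\tfrac12\int\operatorname{Tr}\Big[\big((\Theta_K+(e^t-1)I)^{-1}H\big)^2\Big]d\mu.$$
We may differentiate under the integral, since $\Theta_K^{-1}$ is bounded and $H$ is square integrable. At $t=0$, this yields
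$$\operatorname{Hess}f(K)[E,E]=\int\operatorname{Tr}\big(\Theta_K^{-2}H\Theta_K^{-1}H\big)d\mu.$$
Substituting $\Theta_K=F_K^*F_K$ gives the stated formula. The two bounds follow from Lemma 3.1(a). ∎

The natural metric need not be complete: for $\dot x=u$, it is $dk^2/(2k)$ on $k>0$. The usual consequences of convexity nevertheless hold.

**Corollary 4.2.** *(a) Any two gains in $\mathcal H$ are joined by a minimizing geodesic in $\mathcal H$. Every geodesic with endpoints in $S_\varepsilon$ stays in $S_\varepsilon$.*

*(b) The distance between any two solutions of (1) is nonincreasing in time.*

*(c) Along every geodesic, $\ddot Y\succeq0$.*

*Proof.* The existence of minimizing geodesics is proved in Appendix A, and the rest of (a) follows from convexity. By (12), the flow does not increase the length of any curve, which gives (b). For (c), note that the geodesics do not depend on $Q$. Apply Theorem 4.1 with $Q=I+cxx^\top$ and let $c\to\infty$ to obtain $x^\top\ddot Yx\ge0$. ∎

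We next show that the choice of excitation is essential. For $\Sigma\succeq0$, let $Y_K^\Sigma$ solve $A_KY+YA_K^\top+\Sigma=0$, and put $f^\Sigma(K)=\operatorname{Tr}(X_K\Sigma)$.

**Theorem 4.3.** *Let $B\ne0$, and suppose that $\Sigma\succeq0$ is not a multiple of $BB^\top$. Then there exist $Q\succ0$ and a Hurwitz matrix $A$, with $(A,B)$ controllable and $Y_0^\Sigma\succ0$, such that the Hessian of $f^\Sigma$ in the metric $\operatorname{Tr}(EY_K^\Sigma E^\top)$ has a negative direction at $K=0$.*

*Proof.* Write $Y=Y^\Sigma_K$ and $W=BB^\top$. Consider a geodesic with velocity $E$, and let $A_K^\top P+PA_K+E^\top E=0$. The Euler–Lagrange equation of $\operatorname{Tr}(EYE^\top)$ is $\frac d{dt}(EY)=-B^\top PY$. Differentiating the equation for $Y$ twice, we find at $K=0$ that
$$\begin{aligned}A\dot Y+\dot YA^\top&=BEY+YE^\top B^\top,\\ A\ddot Y+\ddot YA^\top&=BE\dot Y+\dot YE^\top B^\top-WPY-YPW.\end{aligned}$$
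These equations define $\ddot Y$ as a continuous function of the Hurwitz matrix $A$, even where $Y$ is singular.

Take $A=-I$ and $E=\xi\eta^\top$ with $|\xi|=1$. Putting $b=B\xi$ and $y=\Sigma\eta/2$, we get
$$4\ddot Y=wy^\top+yw^\top+2(\eta^\top y)bb^\top,\qquad w=W\eta+(\eta^\top b)b.$$
Suppose that this matrix is positive semidefinite for all $\xi$ and $\eta$.

If $m\ge2$, then for any $x$ we may choose $\xi$ with $x^\top b=0$. This gives $(x^\top W\eta)(x^\top\Sigma\eta)\ge0$ for all $\eta$, so $Wx$ and $\Sigma x$ are linearly dependent for every $x$. Diagonalize $W$ and $\Sigma$ by a common congruence, and test sums of two coordinate vectors. It follows that $\Sigma$ is a multiple of $W$.

If $m=1$, then every $x\perp b$ satisfies $x^\top\ddot Yx=0$, and hence $\ddot Yx=0$. This says that $(\eta^\top b)(\eta^\top\Sigma x)=0$ for all $\eta$. So $\Sigma x=0$, and again $\Sigma$ is a multiple of $W$.

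Both cases contradict the hypothesis. Hence $x^\top\ddot Yx<0$ for some $E$ and $x$. This inequality survives a small generic perturbation of $A$, which makes $(A,B)$ and $(A,\Sigma^{1/2})$ controllable. Since $f^\Sigma=\operatorname{Tr}((Q+K^\top K)Y)$, it suffices to take $Q=I+cxx^\top$ with $c$ large. ∎

## 5 Natural Gradient Flow on $\mathcal H$

We now compare the flow with all other stabilizing paths. For $\varepsilon>0$, let $\ell_\varepsilon(K_0)$ be the length of the solution of (1) from $K_0$ up to its first entry into $S_\varepsilon$. Let $\ell_0(K_0)$ be the length of the whole trajectory.

**Theorem 5.1.** *For every $K_0\in\mathcal H$ and every $\varepsilon>0$,*
$$\ell_0(K_0)\le\Gamma_nD(K_0,K_*)\le\Gamma_n\,d(K_0,K_*),$$
$$\ell_\varepsilon(K_0)\le2\Gamma_n\inf_{L\in S_\varepsilon}D(K_0,L)\le2\Gamma_n\,d(K_0,S_\varepsilon).$$

The proof uses two lemmas. The first bounds the length of a straight segment of spectra.

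**Lemma 5.2.** *A curve in $\mathcal H$ whose spectrum moves monotonically along the line segment from $\Theta_K$ to $\Theta_L$ has length at most $\Gamma_nD(K,L)$.*

*Proof.* Parameterize the segment as $\sigma(-\tau)\Theta_K+\sigma(\tau)\Theta_L$, with $\tau\in\mathbb R$. At each frequency, a congruence independent of $\tau$ makes this matrix diagonal, with entries $(e^{z_i}+e^\tau)/(1+e^\tau)$. By Lemma 3.1(a), the speed $v$ satisfies
$$v(\tau)^2=\tfrac12\langle q_z(\tau)^2\rangle_{K,L},\qquad q_z(\tau)=|\sigma(\tau)-\sigma(\tau-z)|=|z|\int_0^1\sigma'(\tau-xz)\,dx.$$

Introduce the weight $w(\tau)=1+|\tau|+\tau^2/(75n)$. The probability density $\sigma'$ has mean zero, first absolute moment $2\ln2$ and second moment $\pi^2/3$. Hence
$$\int wq_z\,d\tau\le|z|\Big(3+\frac{|z|}2+\frac{z^2}{225n}\Big).$$
Since $q_z\le\min(1,|z|/4)$, it follows that
$$\int wq_z^2\,d\tau\le\frac54z^2+\frac{|z|^3}{225n}.$$
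By (8), $\int wv^2d\tau\le\frac32D(K,L)^2$.

On the other hand, splitting the integral at $|\tau|=75n$ gives $\int d\tau/w\le2(1+\ln(1+75n))$. By Cauchy–Schwarz,
$$\Big(\int v\,d\tau\Big)^2\le3\big(1+\ln(76n)\big)D(K,L)^2\le\Gamma_n^2D(K,L)^2.\qquad∎$$

The second lemma shows that the flow approaches every gain whose cost is lower than the current one.

**Lemma 5.3.** *If $K_t$ solves (1) and $L\in\mathcal H$, then*
$$D(K_t,L)^2\le D(K_0,L)^2+\int_0^t\big(f(L)-f(K_\tau)\big)d\tau.$$

*Proof.* Fix a frequency, and put $\Theta=\Theta_{K_t}$ and $Z=\log(\Theta^{1/2}\Theta_L^{-1}\Theta^{1/2})$. Define $\phi(P)=\operatorname{Tr}(P^{-1}-I)+\ln\det P\ge0$. Using $\dot\Theta=I-\Theta$ and $Z\preceq e^Z-I$, we have
$$\tfrac12\frac d{dt}\delta(\Theta,\Theta_L)^2=\operatorname{Tr}\big(Z(\Theta^{-1}-I)\big)\le\operatorname{Tr}\big((e^Z-I)\Theta^{-1}\big)-\operatorname{Tr}Z=\phi(\Theta_L)-\phi(\Theta).$$
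Integrate in time and then in frequency. The claim follows because $\int\phi(\Theta_K)d\mu=f(K)-f(K_*)$, by (3) and Lemma 3.1(b). ∎

*Proof of Theorem 5.1.* By (7), the whole trajectory is a segment from $\Theta_{K_0}$ to $\Theta_{K_*}=I$. The first claim thus follows from Lemmas 5.2 and 3.1(c).

For the second, let $t$ be the time of entry into $S_\varepsilon$, and let $L\in S_\varepsilon$. Lemma 5.3 gives $D(K_t,L)\le D(K_0,L)$, and so $D(K_0,K_t)\le2D(K_0,L)$. The trajectory up to time $t$ is a segment from $\Theta_{K_0}$ to $\Theta_{K_t}$, to which Lemma 5.2 applies. ∎

**Remark.** Suppose that $c_1BB^\top\preceq\Sigma\preceq c_2BB^\top$ with $c_1>0$. Then $c_1Y_K\preceq Y_K^\Sigma\preceq c_2Y_K$. The bound on the whole trajectory therefore holds in the metric defined by $\Sigma$, with factor $\Gamma_n\sqrt{c_2/c_1}$. This covers every $\Sigma\succ0$ for the fully actuated networks considered in [1].

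### 5.1 Discretization of the flow under a trust region

Fix a radius $h>0$. Call a sequence $L_0,L_1,\dots$ in $\mathcal H$ *admissible* if
$$\|L_{j+1}-L_j\|_{L_j}\le h\qquad\text{for all }j.$$
This is the trust region of [7] in our setting, since $\frac12\|L-K\|_K^2$ is the relative entropy rate of the noisy input under $K$ with respect to that under $L$.

Let $M_\varepsilon(K_0,h)$ be the least number of steps in an admissible sequence from $K_0$ to $S_\varepsilon$. There is no restriction on how this sequence is found. We compare it with normalized natural gradient descent,
$$K_{j+1}=K_j-h\,\frac{\mathbf N_{K_j}}{\|\mathbf N_{K_j}\|_{K_j}},\tag{13}$$
which minimizes the linearized cost over the trust region. Put
$$\kappa(K)=\|F_K^{-1}\|_\infty^2=\|I+(K_*-K)G_K\|_\infty^2\ge1.$$

**Theorem 5.4.** *Let $K_0\in\mathcal H$ and $\varepsilon\ge1300\,nh^2$. The iteration (13) enters $S_\varepsilon$ after $J$ admissible steps, where*
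$$J\le24\,\Gamma_n\big(M_\varepsilon(K_0,h)+25n\big)+4\log_2\kappa(K_0)+4.$$

The argument has two parts. We first show that no admissible sequence covers the distance $D$ much faster than $h$ per step. We then show that (13) reduces the remaining length of the flow by a fixed fraction of $h$ per step, except on steps that halve $\kappa$.

**Lemma 5.5.** *If $L_0,\dots,L_M$ is admissible, then $D(L_0,L_M)\le2(M+25n)h$.*

*Proof.* Repeat the last gain so that the sequence has $k=M+25n$ steps. By (4), $F_{L_0,L_k}=F_{L_0,L_1}\cdots F_{L_{k-1},L_k}$. Proposition 2.1(a) and Lemma 3.1(b) give
$$\langle\Psi(z/k)\rangle_{L_0,L_k}\le\frac1k\sum_{j<k}\|L_j-L_{j+1}\|_{L_j}^2\le h^2.$$
For all real $x$, $\Psi(x)\ge x^2/2-x^3/6$. Hence, by (8),
$$h^2\ge\frac{D(L_0,L_k)^2}{k^2}\Big(1-\frac{56n}{3k}\Big)\ge\frac{D(L_0,L_k)^2}{4k^2}.\qquad∎$$

**Lemma 5.6.** *Under the hypotheses of Theorem 5.4, the iteration (13) enters $S_\varepsilon$ after $J$ admissible steps, where*
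$$J\le6\,\ell_\varepsilon(K_0)/h+4\log_2\kappa(K_0)+4.$$

*Proof.* We may assume that $K_0\notin S_\varepsilon$. Put $\varepsilon'=\varepsilon-2h^2\ge1200nh^2$. By (3), Lemma 3.1(b) and (9),
$$\|\mathbf N_K\|_K\ge2h\qquad\text{whenever }f(K)-f(K_*)\ge\varepsilon'.\tag{14}$$
Along (1), $\dot f=-2v^2$, where $v=\|\mathbf N_{K_t}\|_{K_t}$ is the speed. It follows that
$$\ell_{\varepsilon'}(K_0)\le\ell_\varepsilon(K_0)+h/2.\tag{15}$$

Consider a step $K^+=K-\alpha\mathbf N_K$ of (13) from a stabilizing gain $K\notin S_\varepsilon$. By (14), $\alpha\le1/2$, so $K^+\in\mathcal H$ by Lemma 3.2. Let $\bar K$ be the gain reached from $K$ by the exact flow at time $-\ln(1-\alpha)$. Suppose that this is not the last step, that is, $K^+\notin S_\varepsilon$.

*Step 1: the discretization error.* By (5) and (7),
$$\Theta_{K^+}=\Theta_{\bar K}+\alpha^2F_K^*\nu^*\nu F_K,\qquad\Theta_{\bar K}=(1-\alpha)\Theta_K+\alpha I.\tag{16}$$
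The ordered log-eigenvalues of $\Theta_{K^+}$ and $\Theta_{\bar K}$ therefore satisfy $z_i^+\ge\bar z_i$. Moreover,
$$\int\sum_i(z_i^+-\bar z_i)\,d\mu\le\int\operatorname{Tr}\big(\Theta_{\bar K}^{-1}(\Theta_{K^+}-\Theta_{\bar K})\big)d\mu\le\frac{\alpha^2\|\mathbf N_K\|_K^2}{1-\alpha}\le2h^2.\tag{17}$$
Since $\Psi'\le1$, this gives $f(K^+)\le f(\bar K)+2h^2$. In particular, $\bar K\notin S_{\varepsilon'}$.

*Step 2: its effect on the remaining length.* Let $v(t)$ and $\bar v(t)$ be the speeds of the flows started at $K^+$ and $\bar K$. By (6) and (7),
$$v(t)^2=\tfrac12\int\sum_i\psi_t(z_i^+)\,d\mu,\qquad \psi_t(z)=\Big(1-\frac1{1+e^{-t}(e^z-1)}\Big)^2,$$
and likewise for $\bar v$. The function $\psi_t$ decreases on $z\le0$ and increases on $z\ge0$, and $\int_0^\infty\psi_t(z)dt=\Psi(z)$. For $a\ge b$, we thus have
$$\int_0^\infty\big(\psi_t(a)-\psi_t(b)\big)_+dt\le\Psi(a_+)-\Psi(b_+)\le a-b.$$
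Together with (17), this gives $\int_0^\infty(v^2-\bar v^2)_+dt\le h^2$.

Let $t_1$ and $\bar t$ be the times at which the two flows enter $S_{\varepsilon'}$. On $[0,t_1]$ we have $v\ge2h$, and hence $v-\bar v\le(v^2-\bar v^2)_+/(2h)$. Also,
$$\int_{t_1}^\infty v^2dt=\int_{\bar t}^\infty\bar v^2dt=\varepsilon'/2.$$
If $t_1>\bar t$, the remaining part of the first trajectory therefore satisfies
$$\int_{\bar t}^{t_1}v\,dt\le\frac1{2h}\int_{\bar t}^{t_1}v^2dt=\frac1{2h}\int_{\bar t}^\infty(v^2-\bar v^2)\,dt.$$
Whichever entry time is larger, we conclude that
$$\ell_{\varepsilon'}(K^+)\le\ell_{\varepsilon'}(\bar K)+\frac1{2h}\int_0^\infty(v^2-\bar v^2)_+dt\le\ell_{\varepsilon'}(\bar K)+\frac h2.\tag{18}$$

*Step 3: progress.* Write $\kappa=\kappa(K)$, so that $\Theta_K\succeq I/\kappa$. By (16),
$$\kappa(K^+)\le\frac\kappa{1+\alpha(\kappa-1)}.$$
Call the step *long* if $\alpha(\kappa-1)>1$, and *short* otherwise. No step increases $\kappa$, and a long step at least halves it. So there are at most $\log_2\kappa(K_0)$ long steps.

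For a short step, put $x=1-e^{-t}$. Every log-eigenvalue $z$ of $\Theta_K$ satisfies $e^{-z}-1\le\kappa-1\le1/\alpha$, and so
$$\sqrt{\psi_t(z)}=\frac{(1-x)|1-e^{-z}|}{1+x(e^{-z}-1)}\ge\frac{(1-x)|1-e^{-z}|}{1+x/\alpha}.$$
Since $dt=dx/(1-x)$, the length of the flow from $K$ to $\bar K$ is at least
$$\|\mathbf N_K\|_K\int_0^\alpha\frac{dx}{1+x/\alpha}=h\ln2.$$

By (18), a short step decreases $\ell_{\varepsilon'}$ by at least $(\ln2-\frac12)h>h/6$, while a long step increases it by at most $h/2$. Now use $\ell_{\varepsilon'}\ge0$ and (15). The number of short steps that end outside $S_\varepsilon$ is at most
$$6\ell_\varepsilon(K_0)/h+3+3\log_2\kappa(K_0).$$
Adding the long steps and the last step proves the lemma. ∎

*Proof of Theorem 5.4.* Apply Lemma 5.5 to a shortest admissible sequence from $K_0$ to $S_\varepsilon$. Theorem 5.1 then gives
$$\ell_\varepsilon(K_0)\le4\Gamma_n\big(M_\varepsilon(K_0,h)+25n\big)h.$$
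Substituting this into Lemma 5.6 completes the proof. ∎

**Remark.** The additive terms do not depend on $h$ or $\varepsilon$. The term $\log_2\kappa(K_0)$ vanishes if $K_0$ is the result of one Kleinman step $K\mapsto B^\top X_K$, by (5) with $\alpha=1$.

## 6 Extremal Examples

### 6.1 Sharpness of the factor $\sqrt{\log n}$

We construct independent loops that the flow tunes one after another, although they could be tuned simultaneously. A similar separation of time scales underlies the Euclidean lower bounds in [13].

**Theorem 6.1.** *For every $n$, there are an LQR problem of order $n$ and a gain $K_0\ne K_*$ such that*
$$\ell_0(K_0)\ge\tfrac14\sqrt{\lfloor\log_2(n+1)\rfloor}\;d(K_0,K_*).$$

*Proof.* Consider first a chain of $r$ integrators, $x_1^{(r)}=u$. A stabilizing gain is determined by $|p_K(i\omega)|^2$, and $F_{K,L}=p_K/p_L$. Let $K(\beta)$ be the Butterworth gain, defined by
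$$|p_{K(\beta)}(i\omega)|^2=\omega^{2r}+\beta^{2r}.$$
By the return difference identity [18], $K(\beta)$ is optimal for the state cost $\beta^{2r}x_1^2$. By (7), the flow from $K(\beta_0)$ to the optimum $K(\beta_*)$ stays in this family, with
$$\beta_t^{2r}=e^{-t}\beta_0^{2r}+(1-e^{-t})\beta_*^{2r}.$$
By Lemma 3.1(a) and a rescaling of $\omega$,
$$\Big\|\frac{dK}{d\beta}\Big\|_{K(\beta)}^2=\tfrac12\int\big(\partial_\beta\ln(\omega^{2r}+\beta^{2r})\big)^2d\mu=\frac{c_r}\beta$$
for a constant $c_r>0$. Hence $y=2\sqrt{c_r\beta}$ is an arclength coordinate on the family.

Now let $k=\lfloor\log_2(n+1)\rfloor$. Take the direct sum of $k$ chains, of orders $r_i=2^{i-1}$ for $1\le i\le k$. Any remaining states are independent scalar loops initialized at their optimum. On block diagonal Butterworth gains, the metric is $\sum_idy_i^2$.

In block $i$, choose $\beta_0$ so that $y_i=1$, and choose $\beta_*$ so that $(\beta_*/\beta_0)^{2r_i}=\theta$, where $\theta=2^{-8r_k}$. Reparameterize time by $2^{-4\tau}=e^{-t}+(1-e^{-t})\theta$. The flow becomes
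$$y_i=2^{-\tau/r_i},\qquad0\le\tau<2r_k.$$
On $[r_i,2r_i)$, the coordinate $y_i$ falls from $1/2$ to $1/4$. These intervals are disjoint, so $\ell_0(K_0)\ge k/4$. The straight line in the coordinates $y_i$ shows that $d(K_0,K_*)\le\sqrt k$. ∎

**Remark.** The iteration (13) is Euler's method for the flow at unit speed. For fixed $\varepsilon>0$ and $h\to0$, we thus have $hJ\to\ell_\varepsilon(K_0)$. Subdividing a minimizing geodesic gives $\limsup hM_\varepsilon(K_0,h)\le d(K_0,K_*)$. Taking $\varepsilon$ small in the example above shows that the order of the factor $\Gamma_n$ in Theorem 5.4 is also sharp.

### 6.2 Gradient flows with other exponents

Up to time scale, the gradient flow of $f$ in the metric $\operatorname{Tr}(EY_K^\gamma E^\top)$ is
$$\dot K=-\mathbf N_KY_K^{1-\gamma}.\tag{19}$$
We continue to measure length by the change in the control action, that is, in the natural metric.

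**Theorem 6.2.** *Let $\gamma\ne1$ be real. Among problems with $n=2$, $m=1$ and $Q\succ0$:*

*(a) the ratio of the length of the trajectory of (19) to $d(K_0,K_*)$ is unbounded;*

*(b) there is one for which $f$ is not geodesically convex in the metric $\operatorname{Tr}(EY_K^\gamma E^\top)$.*

*Proof.* For $\zeta>0$, take
$$A=\begin{pmatrix}0&\zeta\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\operatorname{diag}(\zeta^{-2},1),\qquad K=(b/\zeta,\ a).$$
Then $\mathcal H=\{a>0,\ b>0\}$ and $Y_K=\operatorname{diag}\big(\zeta^2/(2ab),\,1/(2a)\big)$. The cost is
$$f=\frac{c(b)}{2a}+\frac a2,\qquad c(b)=1+b+\frac1b,$$
with minimum at $(a,b)=(\sqrt3,1)$. The metric with exponent $\gamma$ is
$$\frac{da^2}{(2a)^\gamma}+\lambda\frac{db^2}{(2ab)^\gamma},\qquad\lambda=\zeta^{2\gamma-2}.$$
The cost and the natural metric do not depend on $\zeta$. Since $\gamma\ne1$, the factor $\lambda$ can be made arbitrarily large.

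(a) Start from $(\sqrt3,b_0)$ with $b_0<1/3$. Moving $b$ alone shows that $d(K_0,K_*)<2$. The flow (19) is
$$\dot a=-\tfrac12(2a)^\gamma f_a,\qquad\dot b=-\tfrac1{2\lambda}(2ab)^\gamma f_b.$$
As $\lambda\to\infty$, it converges on bounded time intervals to the flow with $b=b_0$ frozen. Along that flow, $a$ increases to $\sqrt{c(b_0)}>b_0^{-1/2}$. For large $\lambda$, the trajectory therefore reaches $a=b_0^{-1/2}$, and its length is at least
$$\int_{\sqrt3}^{b_0^{-1/2}}\frac{da}{\sqrt{2a}}.$$
This tends to infinity as $b_0\to0$.

(b) Computing the Christoffel symbols of the diagonal metric gives
$$\operatorname{Hess}f[\partial_b,\partial_b]=f_{bb}+\frac\gamma{2b}f_b-\frac{\gamma\lambda}{2ab^\gamma}f_a.$$
If $\gamma\ne0$, choose a point where $\gamma f_a>0$ and take $\lambda$ large. If $\gamma=0$, the metric has constant coefficients, and $f_{aa}f_{bb}-f_{ab}^2=(2cc''-c'^2)/(4a^4)$ is negative for large $b$. ∎

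## 7 Concluding Remarks

Among the metrics proposed in [1], the exponent $\gamma=1$ is distinguished in two ways when the excitation enters through the input. It makes the LQR cost geodesically convex. Its gradient flow is also within a factor $\Theta(\sqrt{\log n})$, in the worst case, of the shortest route to any target cost. The latter property carries over to the discretized algorithm, so no other choice of search directions can save more than this factor, and the additive terms of Theorem 5.4, under the same trust region.

Our results concern exact gradients and unstructured state feedback. We have not optimized the numerical constants, and we do not claim that the additive terms in Theorem 5.4 are sharp. A sparsity constraint defines a submanifold that need not be totally geodesic, so Theorem 4.1 does not by itself give global guarantees for structured synthesis.

## Appendix A: Existence of minimizing geodesics in Corollary 4.2

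Since $BB^\top$ may be singular, the coerciveness lemma of [1] does not apply directly. We first supply a replacement.

**Proposition A.1.** *The sublevel sets of $f$ are compact.*

*Proof.* Suppose that $f(K)\le c$, and put $X=X_K$. The Lyapunov equation can be written as
$$A^\top X+XA=XBB^\top X-Q-\mathbf N_K^\top\mathbf N_K.\tag{20}$$
Along any solution of $\dot x=Ax+Bu$, the function $V=x^\top Xx$ satisfies $|B^\top Xx|^2\le cV$. Hence
$$\dot V\le|B^\top Xx|^2+2u^\top B^\top Xx\le2cV+|u|^2.$$
Steer from the origin to an arbitrary state in unit time with minimum energy. This gives $X\preceq e^{2c}W_1^{-1}$, where $W_1\succ0$ is the controllability Gramian on $[0,1]$. By (20), $\mathbf N_K$ is then bounded, and so is $K$.

Suppose that such gains accumulate at a point $K\in\partial\mathcal H$. A limit of their matrices $X$ solves $A_K^\top X+XA_K+K^\top K+Q=0$. Testing this equation on an eigenvector $x$ of $A_K$ with imaginary eigenvalue gives $Kx=0$ and $Qx=0$. As in [1], this contradicts the observability assumption. ∎

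**Proposition A.2.** *Any two gains $K\ne L$ in $\mathcal H$ are joined by a minimizing geodesic.*

*Proof.* Let $c\ge c_0=\max(f(K),f(L))$. By Proposition A.1, there is a smooth nondecreasing function $\chi$, vanishing on $(-\infty,c]$, such that $e^{\chi(f)}\ge\|\operatorname{grad}f\|$ wherever $f\ge c+1$. Multiply the natural metric by $e^{2\chi(f)}$. The function $f$ is proper and Lipschitz for the new metric, so that metric is complete. Since $\mathcal H$ is connected by Corollary 3.3, the Hopf–Rinow theorem gives a minimizing geodesic $g_c$ of the new metric from $K$ to $L$.

At a critical point of $f\circ g_c$, the geodesic equation, written in the natural metric, reads $\nabla_{\dot g_c}\dot g_c=\chi'\|\dot g_c\|^2\operatorname{grad}f$. Thus, by Theorem 4.1,
$$(f\circ g_c)''=\operatorname{Hess}f[\dot g_c,\dot g_c]+\chi'\|\dot g_c\|^2\|\operatorname{grad}f\|^2>0$$
at such a point. So $f\circ g_c$ has no interior maximum, and $g_c$ lies in $\{f\le c_0\}$.

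The two metrics agree on $\{f\le c\}$. Hence $g_c$ is shortest, in the natural metric, among curves from $K$ to $L$ in that set. In particular, $g_{c_0}$ is no longer than any $g_c$. Every curve from $K$ to $L$ lies in some sublevel set, so $g_{c_0}$ is minimizing in $\mathcal H$. ∎
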